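# The Average-Case Complexity of the Prediction-Correction and Relaxed Hybrid Steepest-Descent Method for Nearest Correlation Matrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** H. W. Xu tested the prediction-correction and relaxed hybrid steepest-descent method (PRH method) by projecting a random $n\times n$ matrix onto a set of correlation matrices. We determine, as $n\to\infty$, how many iterations the method needs to reach and keep a fixed relative Frobenius error $\delta$. The data are bounded, and their symmetrized off-diagonal entries are independent and centered, with variance $\sigma^2$. From the identity matrix, the least number over all weights and steps in $[0,1]$, even adaptive ones, is
$$\Big(\tfrac{2}{15}\ln\tfrac1\delta+O(1)\Big)\Big(\tfrac{15\pi}{4}\Big)^{2/5}\sigma^{3/5}n^{3/10}.$$
If off-diagonal bounds are imposed, the lower bound assumes steps at most $n^{-\nu}$ for a fixed $\nu>0$. The upper bound uses no relaxation. Steps of order $k^{-p}$, $0<p<1$, need order $n^{1/(2p)}$ iterations, and the logarithmic steps of the published experiments need $\exp(\Theta(\sqrt n))$. In both cases we find the leading constant, and it is independent of the weights provided the correction weight stays away from 1.

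## 1. Introduction

Let $\mathbb R^{n\times n}$ carry the trace inner product and the Frobenius norm $\|\cdot\|$, and let $S^n_+$ be the cone of symmetric positive semidefinite matrices. Fix $u\in(0,\infty]$ and put
$$B=\{X: X_{ii}=1,\ |X_{ij}|\le u\ \ (i\ne j)\},\qquad K=S^n_+\cap B .$$
The point $X^*\in K$ nearest to a matrix $C$ is the solution of the variational inequality
$$\langle X-X^*,X^*-C\rangle\ge0,\qquad \forall X\in K. \tag{1}$$
For $u=\infty$ this is the classical nearest correlation matrix problem. The hybrid steepest-descent method of Yamada [2] solves (1) by applying the mappings
$$S_hx=(1-h)Tx+hC,\qquad T=P_{S^n_+}P_B, \tag{2}$$
where $P$ denotes the metric projection and $h$ is the step. Each evaluation of $T$ costs one eigendecomposition.

Ding et al. [3] introduced a relaxed version with three stages, and the PRH method [4] adds a further averaging. Xu [1] proved its convergence under a second set of conditions. He compared the two sets on (1) with random $C$, and asked how the parameters should be chosen. This suggests a question about the test problem itself: *how many iterations does it require, and what is the best that any choice of parameters can do?*

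For (1), the basic method is Halpern's iteration. Its convergence [5], its worst-case residual [6], and its rates under error bounds [7] are known, but these results do not give the dependence on $n$ for random data. Other methods for the case $u=\infty$ are analyzed in [8–10]. Average-case complexity has been computed from the spectrum for least squares problems [11], where the iteration is linear. The geometry of large correlation matrices is studied in [12], and random linear optimization over them in [13–15]. We know of no average-case analysis of (2) or of Higham's alternating projection method [8].

Throughout, $|C_{ij}|\le L$, and the variables $(C_{ij}+C_{ji})/2$, $i<j$, are independent with mean $0$ and variance $\sigma^2>0$. The numbers $u,L,\sigma$ do not depend on $n$. Test Examples 2 of [1] has $u=0.1$ and $\sigma^2=1/6$. For fixed $\delta\in(0,1)$ let
$$\operatorname{err}(x)=\frac{\|x-X^*\|}{\|X^*\|},\qquad N_\delta=\min\{N:\operatorname{err}(x_k)\le\delta\ \text{ for all }k\ge N\}.$$

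In this paper we show that the matrix iteration follows an iteration on convex functions of one variable. An accurate iterate needs a breakpoint close to the edge of the spectrum, and each evaluation of $T$ can advance the last breakpoint only a little. This gives a lower bound of order $n^{3/10}\ln(1/\delta)$ for runs from the identity with parameters in $[0,1]$, the steps being polynomially small if $u<\infty$. An explicit schedule matches the leading constant as $\delta\to0$. The idea of confining the iterates to a slowly growing family of sets comes from the classical lower bounds for gradient methods [16].

Section 2 collects estimates for random matrices. Section 3 proves the complexity theorem. Section 4 treats slowly decreasing steps, including those used in [1], and Section 5 gives the conclusions.

## 2. Preliminaries

Put $s=\sigma\sqrt n$. Let $W$ be the symmetric matrix with zero diagonal and $W_{ij}=(C_{ij}+C_{ji})/(2s)$ for $i\neq j$, and let $\lambda_i$ be its eigenvalues. We write $\operatorname{diag}X$ for the diagonal of $X$ as a vector, and $\operatorname{Diag}y$ for the diagonal matrix with entries $y$. The letter $c$ denotes positive constants independent of $n$, and $n$ is always large.

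Let $d\varrho=\frac1{2\pi}\sqrt{(4-\xi^2)_+}\,d\xi$ be the semicircle law. We write $\varrho(f)$ and $\operatorname{Var}f$ for the mean and variance of $f$ under $\varrho$. The function
$$m(w)=\int(\xi-2+w)_+\,d\varrho(\xi),\qquad w\ge0,$$
is convex, with $0\le m'\le1$. It equals $w-2$ for $w\ge4$, and $m(w)\sim\frac4{15\pi}w^{5/2}$ as $w\to0$. Define $\epsilon$ by $m(\epsilon)=1/s$, so that $\epsilon\asymp n^{-1/5}$, and set
$$\Lambda=s\epsilon\sim\Big(\frac{15\pi}4\Big)^{2/5}\sigma^{3/5}n^{3/10},\qquad g_w(\xi)=s(\xi-2+w)_+ . \tag{3}$$

Let $\mathcal C_w$ be the set of convex, nondecreasing, piecewise affine functions on $\mathbb R$, with finitely many pieces, that have slopes at most $s$ and are affine on $[2-w,\infty)$. This set is convex, and it grows as $w$ decreases.

The first lemma is standard.

**Lemma 1.** *The projection $P$ onto a nonempty closed convex set satisfies*
$$\|Px-Py\|^2+\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2.$$
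*Moreover, $P_{S^n_+}x$ is the positive part of $(x+x^T)/2$.*

We write $a\prec b$ if, for every $\tau>0$, we have $a\le n^\tau b$ for all large $n$, uniformly in the other variables. The next lemma is the local semicircle law and eigenvalue rigidity, combined with the Borel–Cantelli lemma.

**Lemma 2** (see [17] and [18, Theorems 2.6, 2.8, 2.9 and Remark 2.7]). *Let $m_{\rm sc}(z)=\int(\xi-z)^{-1}d\varrho(\xi)$. Almost surely the following hold.*

1. $\|W\|_{\rm op}-2\prec n^{-2/3}$.
2. $|\#\{i:\lambda_i\in E\}-n\varrho(E)|\prec1$ *for all intervals $E$.*
3. *For each fixed $\tau>0$ and all $|z|\le10$ with $\eta=\operatorname{Im}z\ge n^{-1+\tau}$,*
$$\max_{i,j}\big|[(W-z)^{-1}-m_{\rm sc}(z)I]_{ij}\big|\prec\sqrt{\frac{\operatorname{Im}m_{\rm sc}(z)}{n\eta}}+\frac1{n\eta}.$$

We fix a realization with these properties. Everything below is deterministic on this event, so all our results hold almost surely.

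**Lemma 3.** *For $w\ge\epsilon$ and for nonnegative $g\in\mathcal C_\epsilon$,*
$$\max_{i,j}|[g_w(W)-\varrho(g_w)I]_{ij}|\prec\min\{w,5\}^{7/4}, \tag{4}$$
$$\max_{i,j}|[g(W)-\varrho(g)I]_{ij}|\prec(\varrho(g)/s)^{7/10}. \tag{5}$$

*Proof.* For $w\ge5$ the matrix in (4) equals $sW$, so we may assume $w\le5$. Cauchy's formula gives
$$g_w(W)-\varrho(g_w)I=-\frac{s}{2\pi i}\oint_{|z-2|=w}(z-2+w)\big[(W-z)^{-1}-m_{\rm sc}(z)I\big]dz .$$
On this circle, $|z-2+w|\le4|z-\xi|$ for every $\xi\le2+w/2$. Hence the arcs with $|\operatorname{Im}z|<n^{-1+\tau}$ contribute $O(sn^{-1+\tau})$.

On the remaining arcs use Lemma 2(3) and $|\operatorname{Im}m_{\rm sc}(z)|=O(\sqrt w)$. Their contribution is $\prec s(n^{-1/2}w^{7/4}+w/n)$. Since $w^{7/4}\ge n^{-1/2}$, this proves (4).

For (5), write $g=a_0+\sum_{i\ge1} a_ig_{w_i}$, where all $a_i\ge0$, $\sum_{i\ge1}a_i\le1$, and $w_i\ge\epsilon$. Since $m(w)\ge c\min\{w,5\}^{5/2}$, Hölder's inequality gives
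$$\sum_{i\ge1} a_i\min\{w_i,5\}^{7/4}=O\Big(\Big(\sum_{i\ge1} a_im(w_i)\Big)^{7/10}\Big)=O\big((\varrho(g)/s)^{7/10}\big).\qquad\square$$

The motion of the last breakpoint will be governed by
$$\varphi(w)=w-m(w)+1/s .$$
This function is nondecreasing, and $\epsilon\le\varphi(w)\le\min\{w,3\}$ for $w\ge\epsilon$. Let $v(t)$, $t>0$, be the inverse of the function
$$\psi(v)=\int_v^\infty\frac{dz}{z^{5/2}-1},\qquad v>1. \tag{6}$$

**Lemma 4.** *The iterates of $\varphi$ satisfy $\varphi^j(w)=O(j^{-2/3}+\epsilon)$ for $j\ge1$ and $w\ge\epsilon$. If $w/\epsilon\to\infty$ and $j/\Lambda\to t\in(0,\infty)$, then $\varphi^j(w)/\epsilon\to v(t)$.*

*Proof.* For $2\epsilon\le w\le3$, convexity gives $m(w)-1/s\ge m(w)/2\ge cw^{5/2}$. Thus $\varphi(w)^{-3/2}\ge w^{-3/2}+c$, and the first claim follows.

In the variable $v=w/\epsilon$, the map $\varphi$ is
$$v\mapsto v-\Lambda^{-1}(sm(\epsilon v)-1).$$
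Here $sm(\epsilon v)\to v^{5/2}$ uniformly on bounded sets, so this is a consistent Euler scheme for $v'=1-v^{5/2}$. For fixed $V>1$, therefore, $\varphi^j(\epsilon V)/\epsilon\to v(t+\psi(V))$.

For large $V$, the orbit of $w$ starts above $\epsilon V$. By the first claim it falls below $\epsilon V$ within $O(V^{-3/2}\Lambda)$ steps. By monotonicity, every limit point of $\varphi^j(w)/\epsilon$ lies between $v(t+\psi(V))$ and $v(t+\psi(V)-O(V^{-3/2}))$. Let $V\to\infty$. $\square$

We also need a rough description of $X^*$. The device of rescaling a spectral truncation to unit diagonal is taken from work on the linear problem; see [14].

**Lemma 5.** *Let $Y=g_\epsilon(W)$. Then $\|X^*\|^2\asymp n^{13/10}$ and $\|X^*-Y\|^2\le n^{9/10}$. Uniformly for $a\in[0,1]$ and bounded $v\ge1$,*
$$\operatorname{err}(a\,g_{\epsilon v}(W))^2\longrightarrow1-a\,\frac{7v-3}2+a^2v^{7/2}. \tag{7}$$
*Furthermore, for all $x$ and all $h\in[0,1]$,*
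$$\|S_hx-X^*\|^2\le(1-h)\|x-X^*\|^2+h\big(n^{9/10}+O(hn^2)\big). \tag{8}$$

*Proof.* By Lemma 2, the measures
$$\mu_n=\frac{\pi}{n\epsilon^{3/2}}\sum_i\delta_{(2-\lambda_i)/\epsilon} \tag{9}$$
are supported in $[-1,\infty)$ and converge vaguely to $\sqrt z\,dz$ on $[0,\infty)$. We have
$$\int_0^v(v-z)^2\sqrt z\,dz=\frac{16}{105}v^{7/2},\qquad\int_0^1(v-z)(1-z)\sqrt z\,dz=\frac{16}{105}\cdot\frac{7v-3}4 .$$
These give $\|Y\|^2\asymp n^{13/10}$, and they give (7) with $Y$ in place of $X^*$.

Write $s(W-(2-\epsilon)I)=Y-Z$, so that $Z\in S_+^n$ and $YZ=0$. Put
$$\Phi(X)=\|X-Y\|^2+2\langle Z,X\rangle,\qquad y=\operatorname{diag}C+s(2-\epsilon)\mathbf 1 .$$
For symmetric $X$,
$$\|X-C\|^2=\Phi(X)-2\langle y,\operatorname{diag}X-\mathbf 1\rangle+\text{const}. \tag{10}$$
In particular $X^*$ minimizes $\Phi$ over $K$.

By (5), the entries of $Y-I$ are $\prec n^{-7/20}$ in absolute value. Hence $DYD\in K$, where $D=\operatorname{Diag}(Y_{ii}^{-1/2})$, and $\|DYD-Y\|^2\prec n^{3/5}$. Since $YZ=0$,
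$$\langle Z,DYD\rangle=\langle Z,(D-I)Y(D-I)\rangle\prec\|Z\|_{\rm op}\,n\cdot n^{-7/10}=O(n^{4/5}).$$
It follows that $\|X^*-Y\|^2\le\Phi(X^*)\le\Phi(DYD)\le n^{9/10}$. This proves everything except (8).

Let $X=Tx$ and $r=\operatorname{diag}X-\mathbf 1$. Lemma 1 gives $\|X-X^*\|^2\le\|x-X^*\|^2-\|r\|^2$. Using (10) and $\Phi(X)\ge0$, we obtain
$$\begin{aligned}\|S_hx-X^*\|^2&=(1-h)\|X-X^*\|^2+h^2\|C-X^*\|^2+h(1-h)\big(\|X^*-C\|^2-\|X-C\|^2\big)\\&\le(1-h)\big(\|x-X^*\|^2-\|r\|^2+2h\langle y,r\rangle\big)+h\Phi(X^*)+O(h^2n^2).\end{aligned}$$
Finally, $2h\langle y,r\rangle-\|r\|^2\le h^2\|y\|^2=O(h^2n^2)$. $\square$

## 3. Complexity Theorem

For problem (1), the PRH method takes the following form.

**Algorithm 6** (see [1, 4]). Given $x_0$, weights $\alpha_k,\beta_k,\gamma_k,\theta_k\in[0,1]$, and steps $h_k,h_k',h_k''\in[0,1]$, compute the predictions
$$\bar x_k=\gamma_kx_k+(1-\gamma_k)S_{h_k''}x_k,\qquad\tilde x_k=\beta_kx_k+(1-\beta_k)S_{h_k'}\bar x_k,\qquad\hat x_k=\theta_k\bar x_k+(1-\theta_k)\tilde x_k,$$
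and the correction
$$x_{k+1}=\alpha_k\bar x_k+(1-\alpha_k)S_{h_k}\hat x_k .$$

In the notation of [1], $h_k=t\lambda_{k+1}$, and similarly for the other two steps. Steps in $(1,2)$, which [1] permits finitely often, are not considered here. Since $TI=I$, we have $\|S_hx-I\|\le\max\{\|x-I\|,\|C-I\|\}$. Thus all computed points have norm $O(n)$ if $x_0$ does.

**Condition 7.** Let $\bar h=1$ if $u=\infty$. Otherwise let $\bar h=n^{-\nu}$, with a fixed $\nu\in(0,1/10]$. All steps lie in $[0,\bar h]$, and $x_0=(1-h)I+hC$ for some $h\in[0,\bar h]$. The parameters are otherwise arbitrary and may depend on $C$.

**Condition 8.** All weights are zero and $\|x_0\|=O(n)$. All steps equal $n^{-1/10}$ during the first $k_1=\lceil n^{1/5}\rceil$ iterations, and they are at most $n^{-2}$ afterwards.

When $x_0=I$, Condition 8 is a special case of Condition 7. If its later steps are $n^{-2}/k$, then $x_k\to X^*$ for each $n$, by Wittmann's theorem [5].

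The right side of (7) takes the following values at $a=1$ and at its minimizer $a_*=(7v-3)/(4v^{7/2})\in(0,1]$, respectively:
$$\mathcal E(v)=v^{7/2}-\frac72v+\frac52,\qquad\mathcal R(v)=1-\frac{(7v-3)^2}{16v^{7/2}} .$$
Both functions vanish at $v=1$ and are strictly increasing on $[1,\infty)$.

**Theorem 9.** *Fix $t>0$ and $\delta\in(0,1)$, and let $n\to\infty$.*

1. *Uniformly over all runs of Algorithm 6 satisfying Condition 7, all $k\le t\Lambda/3$, and all $a\in[0,1]$,*
$$\operatorname{err}(ax_k)^2\ge\mathcal R(v(t))-o(1).$$
2. *Under Condition 8, if $3k/\Lambda\to t$, then*
$$\operatorname{err}(x_k)^2\to\mathcal E(v(t)),\qquad\min_{a\in[0,1]}\operatorname{err}(ax_k)^2\to\mathcal R(v(t)).$$
*Moreover, $N_\delta\sim\frac13\psi(\mathcal E^{-1}(\delta^2))\,\Lambda$.*

*Proof.* Part 1 is proved in Steps 1–4, and part 2 in Steps 5 and 6.

*Step 1. A scalar model.* Let $\iota(\xi)=s\xi$, and define
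$$\mathcal Tf=(f-\varrho(f)+1)_+,\qquad\mathcal S_hf=(1-h)\mathcal Tf+h\iota .$$
For $w\ge\epsilon$ we claim that
$$\mathcal Tg_w=g_{\varphi(w)},\qquad\mathcal S_h(\mathcal C_w)\subset\mathcal C_{\varphi(w)} . \tag{11}$$
The first identity holds because $\varrho(g_w)-1=sm(w)-1\ge0$.

For the inclusion, let $f\in\mathcal C_w$ have slope $a\le s$ on $[2-w,\infty)$. Monotonicity gives $f(\xi)\le f(2-w)+a(\xi-2+w)_+$, so $\varrho(f)\le f(2-w)+am(w)$. Consequently
$$f(2-\varphi(w))-\varrho(f)+1\ge a(m(w)-1/s)-am(w)+1\ge0 .$$
Taking the positive part therefore changes nothing on $[2-\varphi(w),\infty)$, and $\mathcal Tf\in\mathcal C_{\varphi(w)}$. Since $\iota\in\mathcal C_{\varphi(w)}$, the claim follows.

Also $|\mathcal Tf-1|\le|f-\varrho(f)|$ pointwise, so
$$\operatorname{Var}\mathcal Tf+(\varrho(\mathcal Tf)-1)^2\le\operatorname{Var}f . \tag{12}$$

*Step 2. The errors of the model add in squares.* Define the linear maps
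$$Jf=f(W)+\frac{f'(-\infty)}s(C-sW),\qquad e(f)=\operatorname{diag}f(W)-\varrho(f)\mathbf 1 .$$
Then $J1=I$, $J\iota=C$, and $e(1)=e(\iota)=0$. For nonnegative $g\in\mathcal C_\epsilon$ we have $Jg=g(W)$.

Call $f\in\mathcal C_\epsilon$ *unclipped* if the off-diagonal entries of $Jf$ lie in $[-u,u]$. For such $f$ and every matrix $x$,
$$\|Tx-J\mathcal Tf\|^2\le\|x-Jf\|^2+\|e(f)\|^2 . \tag{13}$$
Indeed, the off-diagonal part of $C-sW$ is antisymmetric. Hence the symmetric part of $P_BJf+\operatorname{Diag}e(f)$ is $f(W)-\varrho(f)I+I$, whose positive part is $J\mathcal Tf$. By Lemma 1,
$$\|Tx-J\mathcal Tf\|\le\|P_Bx-P_BJf-\operatorname{Diag}e(f)\| .$$
The matrix $P_Bx-P_BJf$ has zero diagonal and norm at most $\|x-Jf\|$. This proves (13).

*Step 3. Every run follows its model.* Take a run satisfying Condition 7. Let $f_0=(1-h)+h\iota$, so that $Jf_0=x_0$. Generate $f_k$ and the intermediate functions by Algorithm 6, using the same parameters and $\mathcal S_h$ in place of $S_h$. By (11),
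$$f_k\in\mathcal C_{\varphi^{3k}(4)}, \tag{14}$$
and all the intermediate functions belong to $\mathcal C_\epsilon$.

We first check that all these functions are unclipped. Only the case $u<\infty$ needs proof. Write $g=\mathcal Tf$ and $b=\varrho(g)$. From (12) and $\varrho(\xi g)\le2b$,
$$\begin{aligned}\operatorname{Var}\mathcal S_hf&\le(1-h)^2\big(\operatorname{Var}f-(b-1)^2\big)+4h(1-h)sb+h^2s^2\\&\le(1-h)\operatorname{Var}f+h(4s+5hs^2).\end{aligned}$$
Since variance is convex, every generated function has variance at most $4s+5\bar hs^2$. By (12), every output of $\mathcal T$ then has $b/s=O(n^{-\nu/2})$.

Each generated function is a convex combination of $1$, such outputs, and $\iota$, with weight at most $\bar h$ on $\iota$. By (5), the off-diagonal entries of its image under $J$ tend to zero uniformly. It is therefore unclipped.

Now consider the jointly convex function
$$U(x,f)=\|x-Jf\|^2+\|e(f)\|^2+n^{1/5}\operatorname{Var}f .$$
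By (12) and (13),
$$U(Tx,g)\le U(x,f)+\|e(g)\|^2-n^{1/5}(b-1)^2 .$$
For small $\tau>0$, (5) and Young's inequality give
$$\|e(g)\|^2\le n^{3/10+\tau}b^{7/5}\le n^{1/5}(b-1)^2+O(n^{8/15+10\tau/3}).$$
Thus an evaluation of $T$ increases $U$ by at most $n^{3/5}$. Every other operation is a convex combination of earlier pairs and $(C,\iota)$. Since $U(I,1)=0$ and $U(C,\iota)=\sigma^2n^{6/5}$, induction yields
$$\|x_k-Jf_k\|^2\le\sigma^2n^{6/5}+3kn^{3/5}. \tag{15}$$

*Step 4. The lower bound.* Let $k\le t\Lambda/3$. The symmetric part of $Jf_k$ differs from $f_k(W)$ by at most $L\sqrt n$ in norm. By (15) and Lemma 5,
$$\operatorname{err}(ax_k)\ge(1-o(1))\frac{\|af_k(W)-Y\|}{\|Y\|}-o(1).$$
Put $\phi_n(z)=af_k(2-\epsilon z)/\Lambda$. With $\mu_n$ from (9), the square of the quotient is
$$\int(\phi_n(z)-(1-z)_+)^2d\mu_n\Big/\int(1-z)_+^2\,d\mu_n . \tag{16}$$

Suppose that, along some sequence of dimensions and runs, (16) has a limit smaller than $\mathcal R(v)$, where $v=v(t)$. The functions $\phi_n$ are $1$-Lipschitz and nonincreasing, and the boundedness of (16) makes them locally bounded. A subsequence therefore converges locally uniformly to some $\phi$, and
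$$\int_0^\infty(\phi(z)-(1-z)_+)^2\sqrt z\,dz<\frac{16}{105}\mathcal R(v). \tag{17}$$
Since $\phi$ is nonincreasing and the integral is finite, $\phi\ge0$. By (14) and Lemma 4, $\phi$ is affine on $[0,v]$. On that interval, then, $\phi(z)=a_1(v-z)+a_0$ with $a_0\ge0$.

In $L^2([0,v],\sqrt z\,dz)$, the function $r(z)=(1-z)_+-a_*(v-z)$ is orthogonal to $v-z$ and has squared norm $\frac{16}{105}\mathcal R(v)$. Moreover,
$$\int_0^vr(z)\sqrt z\,dz=\frac4{15}(1-a_*v^{5/2})=\frac{1-v}{5v}\le0 .$$
Hence, in this space,
$$\|r-(a_1-a_*)(v-z)-a_0\|^2\ge\|r\|^2-2a_0\langle r,1\rangle\ge\frac{16}{105}\mathcal R(v).$$
This contradicts (17), and part 1 is proved.

*Step 5. Constant steps.* For $0<h\le n^{-1/10}$, let $w(h)\in[\epsilon,2]$ be the unique solution of
$$(1-h)m(w)=1/s+h(2-w). \tag{18}$$
Put $f^h=(1-h)g_{w(h)}+h\iota$ and $p_h=Jf^h$. Equation (18) says that $\varrho(f^h)-1=hs(2-w(h))$. It follows that $\mathcal Tf^h=g_{w(h)}$ and $\mathcal S_hf^h=f^h$.

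Since $m(w(h))=O(h+1/s)$, (5) shows that $f^h$ is unclipped and that $\|e(f^h)\|^2\prec n(h+1/s)^{7/5}$. Thus (13) gives, for all $x$,
$$\|S_hx-p_h\|^2\le(1-h)\|x-p_h\|^2+hn^{11/10}\qquad(n^{-3/4}\le h\le n^{-1/10}). \tag{19}$$

We shall use such inequalities in the following way. Suppose that $\|S_hx-p\|^2\le(1-h)\|x-p\|^2+hR^2$ for all $x$, and let $d(x)=(\|x-p\|-R)_+$. The increasing function $\rho\mapsto\sqrt{(1-h)\rho^2+hR^2}$ fixes $R$ and is $\sqrt{1-h}$-Lipschitz, so $d(S_hx)\le(1-h/2)d(x)$. Since $d$ is convex, an iteration whose three steps equal $h$ satisfies
$$d(x_{k+1})\le\big(1-(1-\alpha_k)h/2\big)\,d(x_k). \tag{20}$$

*Step 6. The upper bound.* Assume Condition 8, and let $h=n^{-1/10}$. By (19) and (20), $\|x_{k_1}-p_h\|\le2n^{11/20}$.

Put $w_i=\varphi^i(w(h))$. By (11), $\mathcal T^jf^h=g_{w_{j-1}}$ for $j\ge1$. These functions are unclipped by (5), because $w_i\le w(h)$. For $j=O(\Lambda)$, (4) and Lemma 4 give
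$$\sum_{i=0}^j\|e(g_{w_i})\|\prec\sqrt n\sum_{i=0}^j\big((i+1)^{-7/6}+\epsilon^{7/4}\big)=O(\sqrt n). \tag{21}$$
Repeated use of (13) now shows that
$$\|T^jx_{k_1}-g_{w_{j-1}}(W)\|^2=O(n^{11/10}).$$

Take $j=3(k-k_1)$. Replacing the later steps by zero changes $x_k$ by $O(j/n)$, so $\|x_k-T^jx_{k_1}\|\to0$. By (18), $w(h)/\epsilon\to\infty$, and Lemma 4 gives $w_{j-1}/\epsilon\to v(t)$. The two limits in part 2 follow from (7).

Finally, (8) shows that $\|x_{k+1}-X^*\|^2\le\max\{\|x_k-X^*\|^2,2n^{9/10}\}$ for $k\ge k_1$. Accuracy $\delta$, once reached after iteration $k_1$, is therefore kept. This gives the formula for $N_\delta$. $\square$

**Corollary 10.** *Let $N^*_\delta$ be the least value of $N_\delta$ under Condition 7. Then*
$$\tfrac13\psi(\mathcal R^{-1}(\delta^2))\le\liminf_{n\to\infty}\frac{N_\delta^*}\Lambda\le\limsup_{n\to\infty}\frac{N_\delta^*}\Lambda\le\tfrac13\psi(\mathcal E^{-1}(\delta^2)).$$
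*Both bounds equal $\frac2{15}\ln\frac1\delta+O(1)$ as $\delta\to0$. The same holds if $x_0=I$ is prescribed.*

*Proof.* Apply Theorem 9. As $v\to1$, we have $\mathcal E(v)\sim\frac{35}8(v-1)^2$, $\mathcal R(v)\sim\frac{21}{16}(v-1)^2$, and $\psi(v)=\frac25\ln\frac1{v-1}+O(1)$. $\square$

*Remark 11.* Steps 1–4 apply to every method that forms new points by convex combinations of earlier points and by mappings $S_h$ with $h\le\bar h$. One replaces $3k$ by the number of evaluations of $T$. So neither more stages nor longer memory improves the bound. It is a bound for this class of methods only: the matrix $Y$ of Lemma 5 needs just one eigendecomposition.

The same estimates apply to Higham's method [8] for $u=\infty$, which is alternating projection with Dykstra's correction. In the dual form of [9], it reads
$$y_0=\operatorname{diag}C,\qquad X_j=(sW+\operatorname{Diag}y_j)_+,\qquad y_{j+1}=y_j+\mathbf 1-\operatorname{diag}X_j .$$
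At fixed relative accuracy, the correction makes no difference in the limit.

**Corollary 12.** *If $u=\infty$ and $j/\Lambda\to t\in(0,\infty)$, then both $\operatorname{err}(X_j)^2$ and $\operatorname{err}(T^jC)^2$ tend to $\mathcal E(v(t))$.*

*Proof.* Since $C=J\iota$ and $\mathcal T\iota=g_{2+1/s}$, the claim for $T^jC$ follows as in Step 6.

For Higham's method, let $w_i=\varphi^i(2)$ and $\hat y_i=s(w_i-2)\mathbf 1$. The update of $y$ is $y\mapsto\mathbf 1+\operatorname{diag}(M-M_+)$, where $M=sW+\operatorname{Diag}y$. It is nonexpansive by Lemma 1, and it sends $\hat y_i$ to $\hat y_{i+1}-e(g_{w_i})$. As in (21),
$$\|X_j-g_{w_j}(W)\|\le\|y_j-\hat y_j\|\le L\sqrt n+\sum_{i<j}\|e(g_{w_i})\|\prec\sqrt n .$$
Now use Lemma 4 and (7). $\square$

## 4. The Parameters of the Numerical Experiments

The experiments of [1] start from the matrix of ones, and two choices of weights are compared at the common step $h_k=c_0/\ln(k+2)$, with $c_0=0.1$. Both choices satisfy the following condition if one starts at an index where the weights lie in $[0,1]$.

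**Condition 13.** The steps $h_k=h_k'=h_k''$ do not depend on $n$ and decrease to zero. They satisfy $h_k-h_{k+1}=O(h_k/k)$ and $\liminf k^ph_k>0$ for some $p\in(0,1)$. Also $\|x_0\|=O(n)$, and $\alpha_k\le\bar\alpha$ for a constant $\bar\alpha<1$.

**Theorem 14.** *Under Condition 13, for every fixed $M>0$,*
$$\sup_{k:\ sh_k\le M}\Big|\operatorname{err}(x_k)^2-\mathcal E\big((1+2sh_k)^{2/5}\big)\Big|\longrightarrow0 . \tag{22}$$
*Define $q_\delta>0$ by $\mathcal E((1+2q_\delta)^{2/5})=\delta^2$. Then $\sigma\sqrt n\,h_{N_\delta}\to q_\delta$. In particular,*
$$N_\delta\sim\Big(\frac{c_0\sigma\sqrt n}{q_\delta}\Big)^{1/p}\quad\text{if }h_k\sim c_0k^{-p},\qquad\qquad\ln N_\delta\sim\frac{c_0\sigma\sqrt n}{q_\delta}\quad\text{if }h_k\sim\frac{c_0}{\ln k}.$$

*Proof.* Let $sh_k\le M$. Condition 13 implies $k\ge cn^{1/(2p)}$ and $kh_k\ge ck^{1-p}$. It also implies $h_j\asymp h_k$ for $k/2\le j\le k$. We apply (20) over this range of $j$.

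*Case 1: $h_k\le n^{-3/4}$.* By (8), we may use the center $X^*$ and a radius $R=O(n^{5/8})$. This gives
$$\|x_k-X^*\|=O(n^{5/8}+ne^{-ckh_k})=o(n^{13/20}).$$
Both terms in (22) therefore tend to zero.

*Case 2: $h_k>n^{-3/4}$.* For $h=O(1/s)$, equation (18) gives
$$\frac{w(h)}\epsilon=(1+2sh)^{2/5}+o(1),\qquad 0\le w'(h)=\frac{m(w)+2-w}{(1-h)m'(w)+h}=O(\epsilon^{-3/2}). \tag{23}$$
Only $O(n\epsilon^{3/2})$ eigenvalues of $W$ exceed $2-w(h)$. In this range of $h$, the map $h\mapsto p_h$ is thus Lipschitz with constant
$$O\big(n+s\epsilon^{-3/2}(n\epsilon^{3/2})^{1/2}\big)=O(n^{23/20}).$$

Put $d_j=(\|x_j-p_{h_j}\|-n^{11/20})_+$. By (19) and (20),
$$d_{j+1}\le(1-ch_k)d_j+O(n^{23/20}h_k/k).$$
Hence $d_k=O(ne^{-ckh_k}+n^{23/20}/k)=o(n^{13/20})$, because $p<1$. Since $\|p_{h_k}-g_{w(h_k)}(W)\|=O(\sqrt n)$, (22) follows from (7) and (23).

Finally, $\mathcal E$ is strictly increasing and $h_{k+1}/h_k\to1$. Taking $M>q_\delta$ in (22) gives $sh_{N_\delta}\to q_\delta$. $\square$

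The runs in [1] end when two successive iterates are close. For large $n$ this happens much earlier than $N_\delta$.

**Theorem 15.** *Assume Condition 13 with $h_k\sim c_0/\ln k$, and fix $\mathrm{tol}>0$. The first index $k_*$ with $\|x_{k_*+1}-x_{k_*}\|\le\mathrm{tol}$ satisfies*
$$k_*=O(n\ln n),\qquad\operatorname{err}(x_{k_*})\ge c\,\frac{n^{7/20}}{\ln n}.$$

*Proof.* Let $z_h$ be the fixed point of the $(1-h)$-contraction $S_h$. Then $\|z_h\|=O(n)$ and $\|z_h-z_{h'}\|=O(n|h-h'|/h)$. Since $z_h-X^*=(1-h)(Tz_h-X^*)+h(C-X^*)$, we also have
$$2\|z_h-X^*\|\ge h\|C-X^*\|\ge chn . \tag{24}$$

Put $\rho_k=\|x_k-z_{h_k}\|$. Inequality (20) with $R=0$ gives
$$ch_k\rho_k\le\|x_{k+1}-x_k\|\le2\rho_k,\qquad\rho_{k+1}\le(1-ch_k)\rho_k+O\Big(\frac n{k+1}\Big).$$
Iterating the last inequality from $\lceil k/2\rceil$ to $k$ gives $\rho_k=O(n\ln k/k)$, so $k_*=O(n\ln n)$. Consequently $h_{k_*}\ge c/\ln n$ and $\rho_{k_*}=O(\ln n)$. Now use (24) and $\|X^*\|\asymp n^{13/20}$. $\square$

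Thus the two choices of weights compared in [1] have the same limiting error law (22). For both, the stopping test in the Frobenius norm returns a matrix whose relative error tends to infinity. These statements are asymptotic in $n$, and we make no quantitative claim about the dimensions tabulated in [1].

## 5. Conclusions

On its random test problem, and under Condition 7, the best number of PRH iterations for a fixed relative error $\delta$ is $(\frac2{15}\ln\frac1\delta+O(1))\Lambda$, where $\Lambda\asymp n^{3/10}$. A short phase of constant steps, followed by nearly pure alternating projections, attains it with all weights equal to zero. Under Condition 13, the limiting error depends only on $\sigma\sqrt n\,h_k$, and logarithmic steps need $\exp(\Theta(\sqrt n))$ iterations.

We have not proved the lower bound for finite $u$ with steps of constant size, where clipping can invalidate the scalar model. The complexity for accuracies $\delta$ that tend to zero with $n$ also remains open.

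## References

[1] H. W. Xu, "The strong convergence of prediction-correction and relaxed hybrid steepest-descent method for variational inequalities," *Abstract and Applied Analysis*, vol. 2013, Article ID 515902, 2013.

[2] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[3] X. P. Ding, Y. C. Lin, and J. C. Yao, "Three-step relaxed hybrid steepest-descent methods for variational inequalities," *Applied Mathematics and Mechanics*, vol. 28, pp. 1029–1036, 2007.

[4] H. W. Xu, H. Shao, and Q. C. Zhang, "The prediction-correction and relaxed hybrid steepest-descent method for variational inequalities," in *Proceedings of the International Symposium on Education and Computer Science*, vol. 1, pp. 252–256, 2009.

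[5] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[6] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[7] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451.

[8] N. J. Higham, "Computing the nearest correlation matrix—a problem from finance," *IMA Journal of Numerical Analysis*, vol. 22, pp. 329–343, 2002.

[9] J. Malick, "A dual approach to semidefinite least-squares problems," *SIAM Journal on Matrix Analysis and Applications*, vol. 26, pp. 272–284, 2004.

[10] H. Qi and D. Sun, "A quadratically convergent Newton method for computing the nearest correlation matrix," *SIAM Journal on Matrix Analysis and Applications*, vol. 28, pp. 360–385, 2006.

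[11] C. Paquette, B. van Merriënboer, E. Paquette, and F. Pedregosa, "Halting time is predictable for large models: a universality property and average-case analysis," *Foundations of Computational Mathematics*, vol. 23, pp. 597–673, 2023.

[12] P. R. Hansen, "Correlation matrices in high dimensions: volume, spectrum, and extremes," arXiv:2608.04162.

[13] M. B. Hastings, "Ground state and spin-glass phase of the large-N infinite-range spin glass via supersymmetry," *Journal of Statistical Physics*, vol. 99, pp. 171–217, 2000.

[14] A. Montanari and S. Sen, "Semidefinite programs on sparse random graphs and their application to community detection," in *Proceedings of the 48th ACM Symposium on Theory of Computing*, pp. 814–827, 2016.

[15] "Optimal rank and stability of random semidefinite programs," preprint, arXiv:2612.48601.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

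[17] L. Erdős, H.-T. Yau, and J. Yin, "Rigidity of eigenvalues of generalized Wigner matrices," *Advances in Mathematics*, vol. 229, pp. 1435–1515, 2012.

[18] F. Benaych-Georges and A. Knowles, "Lectures on the local semicircle law for Wigner matrices," arXiv:1601.04055.
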